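\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Posterior and the Log Partition Function of the Noncritical
Symmetric Two-Community Block Model:\\ Polynomial Time at Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse stochastic block model with two symmetric communities has two
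parameters: the average degree $d$ and the eigenvalue $\lambda$. We take both to
be fixed and known, with $0<|\lambda|<1$. Given the graph, the community labels
follow an Ising model whose partition function is the likelihood of the graph.

For every $d$ and $\lambda$ with $d\lambda^2\ne1$ we give a randomized
polynomial-time algorithm that samples this posterior, with expected total
variation error $O(1/\log n)$. It also evaluates the log partition function, a
quantity of order at least $n$, with additive error tending to zero in
probability. Neither the degree nor the signal-to-noise ratio has to be large.
The algorithm runs Glauber dynamics while the edges are revealed in small
batches. It uses importance weights and, when $d\lambda^2>1$, a known weak
recovery subroutine. The main step of the proof is a cavity recursion for the
autocorrelation of Glauber dynamics.
\end{abstract}

\section{Introduction}

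In the stochastic block model $SBM(d,\lambda,n)$ each node $v\in[n]$ receives an
independent uniform label $\sigma_v\in\{\pm1\}$. Given the labels, each pair
$u,v$ is joined independently with probability
$d(1+\lambda\sigma_u\sigma_v)/n$. We observe only the graph $G$.

The \emph{clustering} problem asks for one labelling correlated with $\sigma$.
Bayesian inference asks for more. The \emph{sampling} problem is to draw from
the conditional law of $\sigma$ given $G$. The \emph{counting} problem is to
compute the likelihood $P(G)=\sum_x\PP(\sigma=x,G)$. The conditional law is an
Ising model, with a coupling of constant strength on the edges and a weak
coupling of the opposite sign on the other pairs, and $P(G)$ is its partition
function. We solve both problems in polynomial time whenever $0<|\lambda|<1$ and
$d\lambda^2\ne1$.

\subsection{Related work on sparse stochastic block model}

\citet{DKMZ} predicted that clustering is possible exactly above the
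Kesten--Stigum threshold $d\lambda^2=1$. This was proved by \citet{MNS15,MNS18}
and \citet{Mas}. The optimal accuracy is attainable in polynomial time at all
degrees. This follows from the algorithm of \citet{MNS16} and the uniqueness
theorem of \citet{YP} for belief propagation (BP). \citet{DdNS} and
\citet{HHMRS} made these guarantees robust to adversarial edge changes. All
these results concern one-node marginals, up to an error $o(1)$. That does not
suffice for sampling in total variation.

For the log partition function, \citet{CKPZ} found the term of order $n$ when
$\lambda<0$. \citet{Liu}, whose paper is our starting point, used the log
partition function of the Ising antiferromagnet on $G$ as a statistic, and a
sample from that model as a clustering. The cost of computing either was not
analyzed there. On worst-case bounded-degree graphs, approximating the
antiferromagnetic partition function is NP-hard beyond the uniqueness threshold
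\citep{SS}. The posterior coupling is beyond that threshold on the limiting tree
as soon as $d|\lambda|>1$.

On the side of Markov chains, \citet{ZG} proved rapid mixing in the regime of
exact recovery, where the degree diverges. At bounded degree, \citet{LMRRW}
showed that Glauber dynamics at a higher temperature than the posterior achieves
weak recovery when $d\lambda^2$ is a large constant. Their Problem~1.20 asks
whether some form of simulated annealing samples the posterior itself. For the
dense spiked Wigner model, \citet{MW} sample the posterior in Wasserstein
distance at large signal strength. Glauber dynamics for that model is studied by
\citet{RW} and \citet{PS}. We know of no published polynomial-time sampler in
total variation, or likelihood approximation with relative error $o(1)$, for the
bounded-degree model above the threshold.

\subsection{Motivation and technique}

An annealing scheme is hard to analyze forwards. A small early error could move
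the chain into an atypical region, about which the model gives no information.
We anneal in the data instead of the temperature, and analyze the scheme
backwards. A posterior sample remains a posterior sample when some data are
forgotten, so the reversed process is always in equilibrium. The relative
entropy between the two directions is then bounded by a sum of $O(n)$
equilibrium autocorrelations. We need each of them to be $O(1/n)$.

Local arguments give only $o(1)$. To do better we delete a tree around a node.
This changes the Dirichlet form by a constant factor, while the stability of BP
contracts the slowly relaxing part of the spin at the root. So multiplying the
time by a constant halves the autocorrelation, up to an error $O(1/n)$. After
$\log_2n$ such steps the time is still polynomial.

Revealing edges from the empty graph passes through the critical density, where
the contraction fails. We go around that point. A few edges are first converted
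into noisy hints about the labels, which removes the phase transition. At the
end the hints are exchanged for the edges they came from.

Several ingredients are borrowed. The weights are those of linked importance
sampling \citep{Neal}, and the sample size bound follows \citet{CD}. Holding out
data to obtain independent noisy labels is an idea of \citet{MNS16}. Our
stability proof is an infinitesimal form of the stringy tree comparison of
\citet{EKPS} and \citet{YP}. The cavity recursion is modelled on the static ones
in \citet{Tal}, with the resolvent norm of \citet{KV} in place of a covariance.

\subsection{Outline}

Section~\ref{s:main} states the main theorem. Section~\ref{s:relax} gives the
autocorrelation bound. Section~\ref{s:alg} describes the algorithm and proves
the main theorem. The lemmas are proved in Section~\ref{s:proofs}, and
Section~\ref{s:end} lists what remains open.

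\subsection{Notations}

For $a,b\in\mathbb R^n$ write $\langle a,b\rangle=\frac1n\sum_va_vb_v$,
$|a|=\langle a,a\rangle^{1/2}$ and $\bar a=\langle a,1\rangle$. The letter $C$
denotes a constant that depends only on $d,\lambda$ and may change from line to
line. Constants in $O(\cdot)$ may also depend on other quantities held fixed as
$n\to\infty$. An event holds \emph{typically} if it has probability $1-O(1/n)$.
The ball of radius $r$ around $v$ is $B_r(v)$. Running times count arithmetic
operations on real numbers.

Let $\nu$ be a positive measure on $\{\pm1\}^n$, not necessarily normalized. Let
$\Pi_B$ be the conditional expectation given the spins outside $B$. Glauber
dynamics has generator $-\mathcal L$, where $\mathcal L=\sum_v(1-\Pi_{\{v\}})$.
Its Dirichlet form is $\cE_\nu(f)=\nu(f\mathcal Lf)$, and one \emph{Glauber
step} is the kernel $1-\mathcal L/n$. The Markov kernel
$R_t=(1+t\mathcal L)^{-1}$ runs the dynamics for an exponential time of mean
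$t$. Put
\begin{equation}\label{e:norm}
\|g\|_{\nu,t}^2=\nu(gR_tg)=\sup_f\big\{2\nu(fg)-\nu(f^2)-t\cE_\nu(f)\big\}.
\end{equation}
This Hilbert norm decreases in $t$, and
$\nu((R_tg)^2)\le\|g\|_{\nu,t}^2\le\nu(g^2)$. If $\nu$ is a probability measure,
then
\begin{equation}\label{e:center}
\|g\|_{\nu,t}^2=\|g-\nu(g)\|_{\nu,t}^2+\nu(g)^2 .
\end{equation}

\section{Main results}

\subsection{Sampling and evaluating the log partition function}\label{s:main}

\begin{theorem}\label{t:main}
Fix $d>0$ and $0<|\lambda|<1$ with $d\lambda^2\ne1$. There is a randomized
algorithm, depending on $d,\lambda$ and running in time $n^C$, that takes
$G\sim SBM(d,\lambda,n)$ and returns $X\in\{\pm1\}^n$ and a number $\hat P$ such
that:
\begin{enumerate}
\item $\E\,d_{TV}\big(\mathrm{Law}(X\mid G),\mathrm{Law}(\sigma\mid G)\big)
=O(1/\log n)$;
\item $\E\,|\hat P/P(G)-1|=O(1/\log n)$. In particular,
$\log\hat P-\log P(G)\to0$ in probability.
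\end{enumerate}
\end{theorem}

The same algorithm handles the objects of \citet{Liu}, for balanced communities
at the temperature that matches the model. Let $J(x;G)$ be the number of edges
whose ends have equal spins. Let $Z(\beta,G)=\log\sum_xe^{-\beta J(x;G)}$, and
let $IS(\beta,G)$ be the corresponding Ising measure.

\begin{corollary}\label{c:ising}
In the setting of Theorem~\ref{t:main}, let $\lambda<0$ and
$e^{-\beta}=(1+\lambda)/(1-\lambda)$. In polynomial time one can compute
$Z(\beta,G)$ up to an additive error, and sample $IS(\beta,G)$ up to a total
variation error, that both tend to zero in probability.
\end{corollary}

\subsection{Relaxation of Glauber dynamics}\label{s:relax}

We work in a Poisson version of the model, with side information of a fixed
strength $\gamma\in(0,\frac12]$. In the model $\cM(n,s,p)$ the labels $\sigma$
are uniform. Given $\sigma$, the \emph{data} $D$ consist of the following
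independent parts.
\begin{itemize}
\item Each pair $u\ne v$ carries
$\mathrm{Poisson}(\frac sn(1+\lambda\sigma_u\sigma_v))$ edges.
\item For each node $v$ and each $y=\pm1$ there are
$\mathrm{Poisson}(\frac p2(1+\gamma y\sigma_v))$ \emph{hints} $(v,y)$.
\end{itemize}
We call $s$ the density and $p$ the rate. The \emph{null} law $P_0$ of the data
is obtained by putting $\lambda=\gamma=0$. The likelihood ratio of $D$ given
$\sigma=x$, relative to $P_0$, is
\[
w_D(x)=\prod_{uv\in D}(1+\lambda x_ux_v)\prod_{(v,y)\in D}(1+\gamma yx_v)\,
\exp\Big(-\frac{s\lambda}n\sum_{u<v}x_ux_v\Big).
\]
We call the last factor the mean-field factor. Put $Z_D=2^{-n}\sum_xw_D(x)$.
Then $D$ has law $Z_DP_0$, and the posterior is $\mu=\mu_D\propto w_D$. If
$x\sim\mu_D$, then $(x,D)$ has the law of $(\sigma,D)$. We call such a pair
\emph{planted}.

Let $m_v=\mu(x_v)$ and $\dot x=x-m$. Draw $x\sim\mu$ and $x'\sim R_t(x,\cdot)$,
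and set $Q=\langle\dot x,\dot x'\rangle\in[-4,4]$. For independent uniform nodes
$v_1,\dots,v_j$ define
\begin{equation}\label{e:A}
A_j(n,s,p,t)=\E\|\dot x_{v_1}\cdots\dot x_{v_j}\|_{\mu,t}^2=\E Q^j .
\end{equation}

If $d\lambda^2>1$, fix $\delta\in(0,1)$ such that $d_0=d-2\delta$ satisfies
$d_0\lambda^2>1$. The next lemma fixes $\gamma$ and two further constants.

\begin{lemma}\label{l:weak}
There are $c\in(0,1)$ and $C_0>0$ such that the following holds with
$\gamma=|\lambda|c/2$. Given data from $\cM(n,d_0,p)$ with
$pn\ge\frac12C_0\log n$, a randomized polynomial-time algorithm returns
$\hat\sigma\in\{\pm1\}^n$ with $|\sum_v\hat\sigma_v|\le1$, and typically
$\langle\hat\sigma,\sigma\rangle\ge c$.
\end{lemma}

For $d\lambda^2>1$ put $\theta=(1-|\lambda|)/36$ and
\[
\cK=\{(s,p)\in[0,d]\times[0,1]:\ p\ge\theta\delta\ \text{ or }\ s\ge d-\delta\}.
\]
For $d\lambda^2<1$ put $C_0=0$, $\gamma=\frac12$ and $\cK=[0,d]\times\{0\}$.

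\begin{theorem}\label{t:relax}
Under the assumptions of Theorem~\ref{t:main} there is $C$ such that, with
$t_n=n^C$,
\[
A_1(n,s,p,t_n)+A_2(n,s,p,t_n)\le C/n
\]
for all $(s,p)\in\cK$ with $pn\ge C_0\log n$.
\end{theorem}

The proof uses four lemmas. For a set $B$ of nodes, let $N(B)$ be the total
number of its nodes, their incident edges and their hints.

\begin{lemma}\label{l:norm}
\begin{enumerate}
\item If $\Phi\ge1/K$, then $\cE_{\Phi\nu}\ge\cE_\nu/K$ and
$\|g\|_{\Phi\nu,t}^2\le K\|\Phi g\|_{\nu,t}^2$.
\item For $\mu=\mu_D$ we have $\mu((f-\Pi_Bf)^2)\le C^{N(B)}\cE_\mu(f)$. Hence
$\|g\|_{\mu,t}^2\le C^{N(B)}\mu(g^2)/t$ whenever $\Pi_Bg=0$.
\end{enumerate}
\end{lemma}

The local limit of $\cM(n,s,p)$ is a Poisson$(s)$ Galton--Watson tree with
broadcast labels and hints. Consider the posterior mean of the root label given
all hints and all labels at depth greater than $r$. It is a reverse martingale
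in $r$. Let $\pi_{s,p}$ be the law of its limit, a symmetric law on $[-1,1]$.

Fix $(s_0,p_0)\in\cK$ and put $\pi=\pi_{s_0,p_0}$. A \emph{shape} $\T$ of depth
$\ell$ is a finite tree with root $o$ and node set $I$, all at depth less than
$\ell$. It carries hints, and $k\ge0$ dangling edges attached to nodes
$u_1,\dots,u_k$ at depth $\ell-1$. For $a\in[-1,1]^k$ set
\[
\Phi_\T(x_I,a)=\prod_{uv}(1+\lambda x_ux_v)\prod_{(v,y)}(1+\gamma yx_v)
\prod_{i=1}^k(1+\lambda x_{u_i}a_i),
\]
\[
F(a)=2^{-|I|}\sum_{x_I}\Phi_\T(x_I,a),\qquad
h(a)=\frac{2^{-|I|}}{F(a)}\sum_{x_I}x_o\Phi_\T(x_I,a),
\]
\[
\varrho(\T)=\sum_{i=1}^k\int F\,(\partial_ih)^2\,d\pi^{\otimes k}.
\]
Thus $h(a)$ is the output of BP with inputs $a$. Both $F$ and $Fh$ are affine in
each $a_i$. As a function of $a_i$, the integrand $F(\partial_ih)^2$ is
therefore a multiple of $F^{-3}$. Consequently
\begin{equation}\label{e:dist}
|\partial_i\log F|\le C,\quad\text{and changing $a_i$ changes
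$F(\partial_ih)^2$ by a factor of at most $C$.}
\end{equation}
Let $\varrho_\ell$ be the mean of $\varrho(\T)$ over the null Galton--Watson
shape of depth $\ell$ with parameters $(s_0,p_0)$.

\begin{lemma}\label{l:tree}
$\varrho_\ell\to0$ as $\ell\to\infty$.
\end{lemma}

A statement holds \emph{near} $(s_0,p_0)$ if it holds, with uniform constants,
for all large $n$ and all $(s,p)$ in some neighbourhood of $(s_0,p_0)$ with
$pn\ge\frac12C_0\log n$.

\begin{lemma}\label{l:apriori}
For each $\varepsilon>0$ there is a radius $r$ such that the following hold near
$(s_0,p_0)$. Here $\tilde m_v(x)=\Pi_{B_r(v)}x_v$.
\begin{enumerate}
\item Typically $|\tilde m(x)-m|\le\varepsilon$, and the empirical law of
$(m_v)$ is within $\varepsilon$ of $\pi$ in Wasserstein distance.
\item Typically $|Q|\le\varepsilon$, uniformly in $t\ge n^2$.
\item There is $\hat m\in[-1,1]^n$, a function of $D$ and independent
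randomness, such that typically $|\hat m-m|\le\varepsilon$, and
$\E\langle\hat m^\alpha,\dot x\rangle^2=O(1/n)$ for each integer $\alpha\ge0$.
Powers are taken entrywise.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:cavity}
There are $\Lambda,K\ge1$ such that near $(s_0,p_0)$, for all $t\ge n^2$,
\[
A_1(n,s,p,Kt)+\Lambda A_2(n,s,p,Kt)\le\tfrac12(A_1^-+\Lambda A_2^-)+O(1/n),
\]
where $A_j^-=\max_{1\le i\le\log n}A_j(n-i,s(n-i)/n,p,t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:relax}]
The set $\cK$ is compact and $A_j$ decreases in $t$. So it suffices to treat
large $n$ and $(s,p)$ in a small neighbourhood of a given $(s_0,p_0)$. Let
$i_*=\lceil\log_2n\rceil$. For $0\le i\le i_*$, let $a_j(i)$ be the maximum of
$A_j(n',sn'/n,p,n^2K^i)$ over $n-(i_*-i)\log n\le n'\le n$.
Lemma~\ref{l:cavity} applies to all these models. Hence $a=a_1+\Lambda a_2$
satisfies $a(i+1)\le a(i)/2+O(1/n)$. Since $a(0)\le4+16\Lambda$, we get
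$a(i_*)=O(1/n)$. The time $n^2K^{i_*}$ is polynomial in $n$.
\end{proof}

\subsection{The annealing algorithm}\label{s:alg}

We describe the algorithm for a multigraph $G$ from $\cM(n,d,0)$ with
$d\lambda^2>1$. Give each edge an independent uniform orientation. Randomly
splitting the edges produces \emph{batches} that are independent given $\sigma$.
A batch of density $\Delta$ contains the ordered pair $(v,u)$ a
$\mathrm{Poisson}(\frac\Delta{2n}(1+\lambda\sigma_u\sigma_v))$ number of times.

Let $\hat\sigma$ be given by Lemma~\ref{l:weak}. Let $H$ be a batch of fixed
density $\delta'>0$ that was not used to compute it. Set
\begin{equation}\label{e:S}
S_H(b)=\frac2{\lambda\delta'n}\sum_{(v,u)\in H}b_v\hat\sigma_u,\qquad
\hat M=\big(\min\{1,\max\{c^2,S_H(\hat\sigma)\}\}\big)^{1/2},
\end{equation}
and $\eta(x)=|\langle\hat\sigma,x\rangle-\hat M|+|\bar x|+1/n$. We turn a
further batch into hints by giving each of its edges $(v,u)$ an independent mark
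$y\in\{1,-1,0\}$, with probabilities
\[
\hat K(y\mid v,u)=\theta\Big(1+\frac{\gamma}{\lambda\hat M}\,y\hat\sigma_u\Big)
\quad(y=\pm1),\qquad\hat K(0\mid v,u)=1-2\theta .
\]
A mark $y\ne0$ produces the hint $(v,y)$.

\begin{lemma}\label{l:mark}
$\E\eta(\sigma)^2=O(1/n)$. Moreover, for each $x\in\{\pm1\}^n$ there is a
marking kernel $K_x$ with
\[
C^{-1}\le K_x/\hat K\le C,\qquad|K_x/\hat K-1|\le C\eta(x),
\]
which turns a batch of density $\Delta$ drawn with labels $x$ into hints
distributed exactly as hints of rate $\theta\Delta$ drawn with labels $x$.
\end{lemma}

\begin{definition}[One run]\label{d:run}
\
\begin{enumerate}
\item Split $G$ at random into batches $E_1,\dots,E_{3n}$. The first $n$ have
density $d_0/n$ each, and the others have density $\delta/n$ each. Draw a set
$O_0$ of hints of rate $C_0\log n/n$ from the null law. These hints are guesses.
\item Compute $\hat\sigma$ from $E_1,\dots,E_n,O_0$. Compute $\hat M$ from
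$H=E_{n+1}\cup\dots\cup E_{2n}$. For each $k>2n$, mark $E_k$ with $\hat K$ to
obtain hints $O_k$.
\item For $0\le k\le3n$, let $D_k$ consist of $E_1,\dots,E_k$, $O_0$ and all
$O_i$ with $i>\max\{k,2n\}$. Write $w_k,Z_k,\mu_k$ for
$w_{D_k},Z_{D_k},\mu_{D_k}$. For $k>2n$, let $J_k(x)$ be the product of
$K_x/\hat K$ over the marked edges of $E_k$. For $k\le2n$, let $J_k=1$. Put
$\rho_k=J_kw_k/w_{k-1}$.
\item Draw $x^0$ from the product measure $\mu_0$, and let
$T=\lceil nt_n\rceil$. For $k=1,\dots,3n$ do the following. Choose $i\in[T]$
uniformly and put $z^i=x^{k-1}$. Complete a path $z^1,\dots,z^T$ by independent
Glauber steps for $\mu_{k-1}$, forwards and backwards from $z^i$. Put
$\bar\rho_k=T^{-1}\sum_j\rho_k(z^j)$. Choose $j$ with probability proportional
to $\rho_k(z^j)$, and put $x^k=z^j$.
\item Return $X=x^{3n}$ and the weight $W=Z_0\prod_k\bar\rho_k$.
\end{enumerate}
If $d\lambda^2<1$, use $3n$ batches of equal density, no hints, and $J_k=1$.
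\end{definition}

Let $\PP$ be the joint law of $G$ and all variables of one run. We compare it
with the law $\QQ$ of the following reversed run.

Draw $(x^{3n},G,O_0)$ planted, so that $O_0$ now consists of true hints. Split
$G$ and compute $\hat\sigma,\hat M$ as before. Then, for $k=3n,\dots,1$:
\begin{itemize}
\item if $E_k$ is to be marked, mark it with $K_{x^k}$;
\item put $z^j=x^k$ for a uniform $j$, and complete the path by Glauber steps
for $\mu_{k-1}$;
\item put $x^{k-1}=z^i$ for an independent uniform $i$.
\end{itemize}

\begin{lemma}\label{l:kl}
$d\QQ/d\PP=W/Z_G$, and $\E_\QQ\log(W/Z_{3n})=O(1)$.
\end{lemma}

\begin{proposition}\label{p:is}
Let $(X_i,W_i)$, $i\le N=\lceil n^{3C_0+2}\rceil$, come from independent runs on
$G$. There is $\epsilon(G)$ with $\E\epsilon(G)=O(1/\log n)$ such that, for
every function $\phi$ with $|\phi|\le1$,
\[
\E\Big[\,\Big|\frac1N\sum_i\frac{W_i}{Z_G}\phi(X_i)-\mu_G(\phi)\Big|\ \Big|\ G
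\Big]\le\epsilon(G).
\]
\end{proposition}

\begin{proof}
The graph has the same law under $\PP$ and $\QQ$, and under $\QQ$ the law of $X$
given $G$ is $\mu_G$. So each summand has conditional mean $\mu_G(\phi)$. Split
it according to whether $W_i/Z_G\le L:=n^{3C_0+1}$. The first part has second
moment at most $L$. This gives the inequality with
\[
\epsilon(G)=\sqrt{L/N}+2\,\QQ(W/Z_G>L\mid G).
\]
Let $\Xi=W/Z_{3n}$. Then $\E_\QQ\Xi^{-1}=\E_\PP[Z_{3n}/Z_G]=1$, because $O_0$ is
null under $\PP$. With Lemma~\ref{l:kl} this gives $\E_\QQ|\log\Xi|=O(1)$, so
$\QQ(\Xi>n)=O(1/\log n)$. Also $Z_{3n}/Z_G\le2^{|O_0|}$. By Chebyshev's
inequality this exceeds $n^{3C_0}$ with probability $O(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Discard the exponentially unlikely event that $G$ has more than $dn$ edges,
returning $\hat P=0$ on it. Put $p_{uv}=d(1+\lambda x_ux_v)/n$. For a simple
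graph $G$, the ratio of its Bernoulli and Poisson probabilities given $\sigma=x$
is
\[
\psi(x)=\prod_{u<v}(1-p_{uv})e^{p_{uv}}\prod_{uv\in G}(1-p_{uv})^{-1}
\in[C^{-1},C].
\]
Therefore $\E\epsilon(G)=O(1/\log n)$ also holds in the Bernoulli model, on the
remaining event. Moreover $P(G)=P_0(G)Z_G\,\mu_G(\psi)$, and the posterior is
$\mu^\psi=\psi\mu_G/\mu_G(\psi)$.

Return $\hat P=P_0(G)N^{-1}\sum_iW_i\psi(X_i)$. Return $X=X_i$, where $i$ is
chosen with probability proportional to $W_i\psi(X_i)$. For $|\phi|\le1$ put
\[
Y(\phi)=\frac{\sum_iW_i\psi(X_i)\phi(X_i)}{NZ_G\,\mu_G(\psi)} .
\]
Proposition~\ref{p:is} gives
\begin{equation}\label{e:final}
\E\big[\,|Y(\phi)-\mu^\psi(\phi)|\ \big|\ G\big]\le
\epsilon(G)\max\psi/\mu_G(\psi).
\end{equation}
Taking $\phi=1$ proves conclusion 2. For conclusion 1, note that
$\E[\phi(X)\mid G]=\E[Y(\phi)/Y(1)\mid G]$ and
$|Y(\phi)/Y(1)-Y(\phi)|\le|1-Y(1)|$. So the total variation distance is also at
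most the right side of \eqref{e:final}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ising}]
We have $e^{-\beta J(x;G)}=(1-\lambda)^{-|E(G)|}w_G(x)\psi(x)$, now with
\[
\psi(x)=\exp\big(\tfrac{d\lambda}2(n\bar x^2-1)\big)\le e^{d/2}.
\]
Repeat the last proof with this $\psi$. In the Poisson model
$\E\mu_G(n\bar x^2)=1$. By Jensen's inequality $1/\mu_G(\psi)$ is bounded in
probability, in both models. So the right side of \eqref{e:final} tends to zero
in probability.
\end{proof}

\section{Proof of lemmas}\label{s:proofs}

We use the following standard facts, which come from comparing a breadth-first
exploration with a Poisson branching process. Fix $r$.
\begin{itemize}
\item Every exponential moment of $N(B_r(v))$ is bounded uniformly in $n$.
\item Typically $B_r(v)$ is a tree, and two given nodes are at distance more
than $r$.
\item Let $\phi_v$ be a bounded function of the labelled data within distance
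$r$ of $v$. Then the \emph{local average} $\bar\phi$ has variance $O(1/n)$, and
its mean converges to the corresponding mean on the tree.
\end{itemize}

\subsection{Proof of Lemma~\ref{l:weak}}

We use robust weak recovery \citep[Theorem~1.1]{HHMRS}, first obtained by
\citet{DdNS}. Since $d_0\lambda^2>1$, there are $c_1,\zeta>0$ and a
polynomial-time algorithm with the following property. Let $\phi(\sigma,G')$ be
the mean of $|\langle\tau,\sigma\rangle|$ over the algorithm's output
$\tau\in\{\pm1\}^n$ on input $G'$. Then for $G\sim SBM(d_0,\lambda,n)$ and large
$n$,
\[
\E\min\{\phi(\sigma,G'):|E(G)\triangle E(G')|\le\zeta n\}\ge2c_1 .
\]
The set $\mathcal G$ of pairs $(\sigma,G)$ where the minimum is at least $c_1$
has probability at least $c_1$.

Let $U$ be the least number of label and edge changes that take $(\sigma,G)$
into $\mathcal G$. Generate the edges by thresholding independent uniform
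variables. Resampling one such variable changes $U$ with probability $O(1/n)$,
and by at most one. Resampling a label changes $U$ by an amount with bounded
second moment. By the Efron--Stein inequality, $\mathrm{Var}\,U=O(n)$. Since
$\PP(U=0)\ge c_1$, also $\E U^2=O(n)$.

The simple graph $G'$ underlying the Poisson multigraph can be coupled with $G$
so that they differ in $O(1)$ edges in expectation. By Markov's inequality,
typically $\phi(\sigma,G')\ge c_1/2$. A run of the algorithm on $G'$ then has
$|\langle\tau,\sigma\rangle|\ge c_1/4$ with probability at least $c_1/4$. So the
outputs of $C\log n$ runs and their negatives typically include one with
$\langle\tau,\sigma\rangle\ge c_1/4$.

Choose the candidate that maximizes $\sum_{(v,y)}y\tau_v$, summed over the
hints. Given $\sigma$, $\tau$ and the number of hints, the summands are
independent signs with mean $\gamma\langle\tau,\sigma\rangle$. If $C_0$ is large
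in terms of $\gamma$ and $c_1$, Hoeffding's inequality shows that typically the
chosen candidate has overlap at least $c_1/8$.

Finally, balance it by flipping a uniform subset of its larger side. At most
half of that side is flipped. So the overlap typically remains at least
$c_1/16-o(1)$. Take $c=c_1/20$.\qed

\subsection{Proof of Lemma~\ref{l:norm}}

We have $\cE_\nu(f)=\sum_v\min\nu((f-f_v)^2)$, where the minimum is over
functions $f_v$ that do not depend on $x_v$. So $\cE_\nu$ is monotone in $\nu$,
and conclusion 1 follows from \eqref{e:norm}.

Given the spins outside $B$, the density of the spins in $B$ relative to the
uniform law lies in $[C^{-N(B)},C^{N(B)}]$. Comparison with the Poincar\'e
inequality of the uniform law gives the first part of conclusion 2. For the
second part, use $\mu(fg)=\mu((f-\Pi_Bf)g)$ in \eqref{e:norm}.\qed

\subsection{Proof of Lemma~\ref{l:tree}}

For symmetric laws $\nu,\nu'$ on $[-1,1]$, define $\nu*\nu'$ by
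\[
\int f\,d(\nu*\nu')=\iint(1+ab)f\Big(\frac{a+b}{1+ab}\Big)\nu(da)\nu'(db).
\]
This associative operation combines conditionally independent observations of
one uniform bit. Let $\nu^u$ be the law of $ua$ for $a\sim\nu$. The law $\pi$
solves the BP equation
\begin{equation}\label{e:bp}
\pi=\E\,\omega^{*k},\qquad k\sim\mathrm{Poisson}(s_0+p_0),\qquad
(s_0+p_0)\,\omega=s_0\pi^\lambda+\tfrac{p_0}2(\delta_\gamma+\delta_{-\gamma}).
\end{equation}
By \citet{EKPS}, $\pi_{s,0}=\delta_0$ if $s\lambda^2<1$, and
$\pi_{s,0}\ne\delta_0$ if $s\lambda^2>1$. So if $d\lambda^2<1$, then
$\varrho_\ell=(s_0\lambda^2)^\ell$ and we are done. Otherwise
$\omega\ne\delta_0$ at every point of $\cK$.

For the null shape of depth $\ell$, define
\[
f_\ell(a)=\E\sum_i\int Fh^2\big|_{a_i=a}\prod_{i'\ne i}\pi(da_{i'}).
\]
This function is even and smooth on $[-1,1]$. Since
$\partial_i^2(Fh^2)=2F(\partial_ih)^2$, \eqref{e:dist} gives
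$f_\ell''\ge\varrho_\ell/C$. Expanding the last generation with the Mecke
formula and \eqref{e:bp} gives
\begin{equation}\label{e:frec}
f_{\ell+1}(a)=s_0\int(1+\lambda ab)\,
f_\ell\Big(\frac{\lambda a+b}{1+\lambda ab}\Big)\pi(db).
\end{equation}

For $f$ even, smooth and convex, put
\[
\mathcal D_f(\nu_1,\dots,\nu_k)=\frac d{du}\Big|_{u=1}
\int f\,d(\nu_1^u*\dots*\nu_k^u).
\]
In particular $\mathcal D_f(\nu)=\int af'(a)\,\nu(da)\ge0$. Let
$\Gamma(z)=zf'(z)-f(z)$. Direct differentiation gives
\[
\mathcal D_f(\nu_1*\nu_2)-\mathcal D_f(\nu_1,\nu_2)
=2\iint ab\,\Gamma\Big(\frac{a+b}{1+ab}\Big)\nu_1(da)\nu_2(db).
\]
The function $\Gamma$ is even, and $\Gamma'(z)=zf''(z)$. Put
$z_\pm=(|a|\pm|b|)/(1\pm|ab|)$. Averaging over the sign of $ab$ gives
\begin{equation}\label{e:merge}
\mathcal D_f(\nu_1*\nu_2)-\mathcal D_f(\nu_1,\nu_2)\ge
\tfrac12\min f''\iint|ab|(z_+^2-z_-^2)\,\nu_1(da)\nu_2(db)\ge0 .
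\end{equation}
For symmetric $\nu$, the function
$z\mapsto\int(1+zb)f(\frac{z+b}{1+zb})\,\nu(db)$ is again even and convex. So we
may merge the arguments two at a time, which gives
$\mathcal D_f(\nu_1,\dots,\nu_k)\le\mathcal D_f(\nu_1*\dots*\nu_k)$.

Apply this to $f=f_\ell$ and a Poisson number $k$ of copies of $\omega$. On the
event $k=2$, keep the gain in \eqref{e:merge}. For some $c'>0$ independent of
$\ell$, we obtain
\[
\mathcal D_{f_\ell}(\pi)-c'\varrho_\ell\ge
\E\,\mathcal D_{f_\ell}(\omega,\dots,\omega)
=(s_0+p_0)\frac d{du}\Big|_{u=1}\int f_\ell\,d(\omega^u*\pi)
\ge\mathcal D_{f_{\ell+1}}(\pi).
\]
The equality is the Mecke formula. In the last step, the edge part of $\omega$
contributes $\mathcal D_{f_{\ell+1}}(\pi)$ by \eqref{e:frec}, and the hint part
contributes a nonnegative amount. Summing over $\ell$ gives
$\sum_\ell\varrho_\ell<\infty$.\qed

\subsection{Proof of Lemma~\ref{l:mark}}

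Let $M=\langle\hat\sigma,\sigma\rangle$. Suppose $b\in[-1,1]^n$ is independent
of $H$ given $\sigma,\hat\sigma$. Since $\hat\sigma$ is balanced, the
conditional mean of $S_H(b)$ is $\langle b,\sigma\rangle M+O(1/n)$. Its
conditional variance is $O(1/n)$. Thus
\begin{equation}\label{e:cross}
\E\big(S_H(b)-\langle b,\sigma\rangle M\big)^2=O(1/n).
\end{equation}
On the typical event $M\ge c$ we have $|M-\hat M|\le|M^2-S_H(\hat\sigma)|/c$.
Together with $\E\bar\sigma^2=1/n$, this proves the first claim.

For $y=\pm1$ put
\begin{align*}
b_x(v,y)&=\frac1{\theta n}\sum_{u\ne v}(1+\lambda x_ux_v)\hat K(y\mid v,u)
=1+\gamma yx_v\frac{\langle\hat\sigma,x\rangle}{\hat M}+\lambda x_v\bar x+O(1/n),\\
K_x(y\mid v,u)&=\hat K(y\mid v,u)\,\frac{1+\gamma yx_v}{b_x(v,y)} .
\end{align*}
Since $|\gamma/(\lambda\hat M)|\le\frac12$, we have
$(1-|\lambda|)/4\le b_x\le3$. Hence
$K_x(\pm1\mid v,u)\le9\theta/(1-|\lambda|)=\frac14$. Give the remaining
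probability to the mark $0$. The bounds on $K_x/\hat K$ follow. By Poisson
marking, the numbers of hints $(v,y)$ are independent Poisson variables with
means $\frac{\theta\Delta}2(1+\gamma yx_v)$.\qed

\subsection{Proof of Lemma~\ref{l:apriori}}

We use the theorem of \citet{YP}. It says that for $|\lambda|<1$, with a
symmetric side channel or with none, equation \eqref{e:bp} has at most one
solution other than $\delta_0$. The sign of $\lambda$ plays no role in that
equation. Put $q(s,p)=\int a^2\,d\pi_{s,p}$, which increases in both arguments.
We need two consequences.
\begin{itemize}
\item[(i)] If $p>0$, the posterior means of the root given the hints up to depth
$r$, with and without the labels at depth $r+1$, have $L^2$ distance tending to
zero. Indeed, both limit laws are nontrivial solutions of \eqref{e:bp}, and the
squared distance is the difference of the second moments.
\item[(ii)] If $s\lambda^2>1$, then $q(s',p')\to q(s,0)$ as $s'\uparrow s$ and
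$p'\downarrow0$. Indeed, $q$ is an infimum of continuous functions, so it is
upper semicontinuous. Also, each limit point of $\pi_{s',0}$ is a nontrivial
solution at $(s,0)$, and so equals $\pi_{s,0}$.
\end{itemize}

Since $(x,D)$ is planted, we may take $x=\sigma$. The mean-field factor changes
$\tilde m_v$ by $O(|B_r(v)|(|\bar\sigma|+|B_r(v)|/n))$. So typically, up to an
error $o(1)$ in the norm $|\cdot|$, the vector $\tilde m(\sigma)$ consists of
tree posterior means given the hints and the boundary labels. For large $r$, its
empirical law is typically as close to $\pi$ as we wish.

Given $\varepsilon'>0$, we now construct $\hat m$ for large $r$, such that
\begin{equation}\label{e:mhat}
\text{typically }|\tilde m(\sigma)-\hat m|\le\varepsilon',\qquad
\E\langle\hat m^\alpha,\sigma-m\rangle^2=O(1/n).
\end{equation}
The second quantity is a mean posterior variance. So it suffices to find any
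estimator of $\langle\hat m^\alpha,\sigma\rangle$ with mean square error
$O(1/n)$.

\emph{The cases $d\lambda^2<1$ and $p_0>0$.} In the first case take $\hat m=0$.
In the second, let $\hat m_v$ be the tree posterior mean given the hints in
$B_r(v)$, or $0$ if the ball is not a tree, and use (i). In both cases
$\langle\hat m^\alpha,\sigma\rangle$ is a local average, so its variance is
$O(1/n)$.

\emph{The case $p_0=0$ and $s_0\ge d-\delta$.} Split off batches $H_1,H_2,H_3$,
each of small density $\delta'$, where $s'=s_0-3\delta'>d_0$. Call the remaining
graph $G'$. Compute $\hat\sigma$ from the hints and a part of $G'$ of density
$d_0$. Compute $\hat M$ from $H_1$, and mark $H_2$ with $\hat K$. Let $\hat m_v$
be the tree posterior mean on the $r$-ball of $v$ in $G'$, given only these
manufactured hints.

Let $m^*$ be the same vector when $H_2$ is marked with $K_\sigma$. By
Lemma~\ref{l:mark}, the two markings can be coupled so that the number $U$ of
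differing marks has $\E U^2=O(n)$. For each $k$, the vectors $\hat m$ and $m^*$
differ in at most $kU+\#\{v:|B_{2r}(v)|>k\}$ entries. So typically
$|\hat m-m^*|\le\varepsilon'/3$.

Let $\tilde m'_v$ be the tree posterior mean on the $r$-ball in $G'$, given only
the boundary labels. The graph $G'$ and the hints produced by $K_\sigma$ have
exactly the law $\cM(n,s-3\delta',\theta\delta')$. So we may treat
$|\tilde m-\tilde m'|^2$ and $|\tilde m'-m^*|^2$ as local averages. By (i), as
$r\to\infty$ their limiting means are at most
\[
q(s_0,0)-q(s',0)+o(1)\qquad\text{and}\qquad
2\big(q(s',\theta\delta')-q(s',0)\big)+o(1).
\]
By (ii), both are small if $\delta'$ is small. This proves the first part of
\eqref{e:mhat}. For the second part, $H_3$ is still unused. By \eqref{e:cross}
and Lemma~\ref{l:mark}, the estimator $S_{H_3}(\hat m^\alpha)/\hat M$ has mean
square error $O(1/n)$.

\emph{Conclusions 1 and 3.} By \eqref{e:mhat} and Markov's inequality, typically
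$\mu(|\tilde m(x)-\hat m|>\varepsilon')\le\varepsilon'$. Since $m=\mu(\tilde m)$,
typically $|m-\hat m|\le3\varepsilon'$. Both conclusions follow.

\emph{Conclusion 2.} Put $e(x)=x-\tilde m(x)$. Then
\[
Q=\langle\dot x,e(x')\rangle+\langle\dot x,\tilde m(x')-m\rangle .
\]
The last term is typically at most $8\varepsilon'$ in absolute value. The first
has second moment
\[
n^{-2}\sum_{v,w}\E\,\mu\big(\dot x_v\dot x_wR_t(e_ve_w)\big).
\]
Pairs within distance $2r+2$ contribute $O(1/n)$. For any other pair, $e_w$
depends on the spins in $B=B_r(v)$ only through the mean-field factor. Since
$\Pi_Be_v=0$, we get $|\Pi_B(e_ve_w)|\le C|B||B_r(w)|/n$. By
Lemma~\ref{l:norm}, the function $R_t(1-\Pi_B)(e_ve_w)$ has $L^2(\mu)$ norm at
most $C^{N(B)}/\sqrt t$. So the second moment is $O(1/n)$ for $t\ge n^2$. Take
$\varepsilon'=\varepsilon/10$ and apply Chebyshev's inequality.\qed

\subsection{Proof of Lemma~\ref{l:cavity}}

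We will choose the depth $\ell$, then $\Lambda$, then a small $\varepsilon$,
then a size cutoff $k_0$, and last $K$ and the accuracy in
Lemma~\ref{l:apriori}. Put $t'=Kt$.

\paragraph{Step 1: deleting a tree.}
Fix a node $o$ and let $I=B_{\ell-1}(o)$. Let $\T$ consist of $I$, its hints and
all edges that meet it, with the edges that leave $I$ regarded as dangling. Put
$|\T|=N(I)$. Typically $\T$ is a shape and $|\T|\le\log n$. We discard the other
outcomes, at a cost $O(1/n)$.

Let $V^-=[n]\setminus I$ and let $D^-$ be the data on $V^-$. Let
$v_1,\dots,v_k\in V^-$ be the outer ends of the dangling edges. Under the null
law and given $\T$, the data $D^-$ are null, and the $v_i$ are independent,
uniform and independent of $D^-$. We have $w_D=\Phi\,w_{D^-}$, where
\[
\Phi(x)=\Phi_\T(x_I,x_{v_1},\dots,x_{v_k})\,e^{\chi(x)},\qquad
|\chi|\le C|I|(|\bar x|+|I|/n),\qquad C^{-|\T|}\le\Phi\le C^{|\T|}.
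\]

From now on $\mu,m,\tilde m,\dot x,Q$ and balls refer to $D^-$. Let $\bar\mu$ be
the product of $\mu$ and the uniform law on $\{\pm1\}^I$. Put
$\nu=\Phi\bar\mu$. Then $\nu=\bar\mu(\Phi)\,\mu_D$ and
$Z_D=\bar\mu(\Phi)Z_{D^-}$. The norm \eqref{e:norm}, squared, is homogeneous of
degree one in the measure. So for any data-dependent function $g$,
\begin{equation}\label{e:change}
\E\|g\|_{\mu_D,t'}^2=\E_\T\,\E^-\|g\|_{\nu,t'}^2 .
\end{equation}
Here $\E_\T$ uses the null law of $\T$. Under $\E^-$, the data $D^-$ come from
$\cM(n-|I|,s(n-|I|)/n,p)$, and $v_1,\dots,v_k$ are independent uniform nodes of
$V^-$.

For $A_2$ we need a second uniform node $w$. We take it in $V^-$, at a cost
$O(1/n)$, and include it in $\E^-$. To treat $j=1,2$ together, put $S=1$ for
$j=1$ and $S=\dot x_w$ for $j=2$. Let $a=(m_{v_1},\dots,m_{v_k})$. We first
bound
\[
Y_j(\T)=\E^-\|(x_o-h(a))S\|_{\nu,t'}^2 .
\]

\paragraph{Step 2: expansion.}
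Put $\cN(\phi)=\|\phi/\Phi\|_{\nu,t'}$. By \eqref{e:norm} and
Lemma~\ref{l:norm},
\begin{equation}\label{e:N}
\cN(\phi)^2=\sup_f\{2\bar\mu(\phi f)-\bar\mu(\Phi f^2)-t'\cE_\nu(f)\}
\le C^{|\T|}\|\phi\|_{\bar\mu,t'}^2 .
\end{equation}
On functions of the spins in $V^-$, the norms for $\bar\mu$ and $\mu$ agree.

The average of $\Phi_\T\cdot(x_o-h(a))$ over $x_I$ is the multilinear polynomial
$Fh-h(a)F$, evaluated at $(x_{v_1},\dots,x_{v_k})$. This polynomial vanishes at
$a$. Expanding it around $a$, we write
$\Phi\cdot(x_o-h(a))S=\phi_0+\phi_1+\phi_2$, where
\[
\phi_1=F(a)\sum_i\partial_ih(a)\,\dot x_{v_i}S,\qquad
\phi_2=\sum_{U\subseteq[k],\,|U|\ge2}c_U\prod_{i\in U}\dot x_{v_i}\cdot S .
\]
All coefficients are at most $C^{|\T|}$ in absolute value. The remainder
$\phi_0$ is a sum of two functions. One comes from $\chi$ and is bounded by
$C^{|\T|}(|\bar x|+1/n)$. The other is bounded by $C^{|\T|}$ and has zero
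average over $x_I$. Now use \eqref{e:N}, Lemma~\ref{l:norm}, \eqref{e:A} and
$\E^-\bar\mu(\bar x^2)=1/n$. They give
\begin{equation}\label{e:crude}
\E^-\cN(\phi_0)^2\le\frac{C^{|\T|}}n,\quad
\E^-\|\phi_1\|_{\mu,t}^2\le C^{|\T|}A_j^-,\quad
\E^-\cN(\phi_2)^2\le C^{|\T|}\,\E^-|Q|^{j+1}.
\end{equation}
In particular,
\begin{equation}\label{e:crude2}
Y_1(\T)+Y_2(\T)\le C^{|\T|}(A_1^-+A_2^-+1/n).
\end{equation}

\paragraph{Step 3: the linear term.}
Fix a shape with $|\T|\le k_0$, and fix $\varepsilon>0$. We claim that for large
$K$,
\begin{equation}\label{e:linear}
\E^-\cN(\phi_1)^2\le C(\varrho(\T)+\varepsilon)A_j^-+O(1/n).
\end{equation}
The point is that $C$ does not depend on $\T$. The functions below are bounded
in terms of $\T$, so atypical events cost $O(1/n)$.

Put $g_v=R_t(\dot x_vS)$ for $v\in V^-$. Then $|g_v|\le4$, and the vector $g$
satisfies $\E^-\mu(|g|^2)\le A_j^-$. Let
\[
\xi=R_t\phi_1=F(a)\sum_i\partial_ih(a)\,g_{v_i}.
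\]
The spectral theorem gives
$\|\phi_1-\xi\|_{\mu,t'}^2\le K^{-1}\|\phi_1\|_{\mu,t}^2$. So
$\E^-\cN(\phi_1-\xi)^2\le\varepsilon A_j^-$ for large $K$. It remains to bound
$\cN(\xi)$.

Let $r$ be given by Lemma~\ref{l:apriori}, and put
$B=I\cup\bigcup_iB_r(v_i)$. Let $\Pi$ be the operator $\Pi_B$ for $\bar\mu$, and
put $\bar\Phi=\Pi\Phi$. Apply $(b+b')^2\ge b^2/2-b'^2$ twice, and use
$\bar\mu(\Phi(\Pi f)^2)=\bar\mu(\bar\Phi(\Pi f)^2)$. This gives
\[
\bar\mu(\Phi f^2)\ge\tfrac14\bar\mu(\bar\Phi f^2)
-C^{|\T|}\bar\mu((f-\Pi f)^2).
\]
Typically $C^{N(B)}\le n$. Since $t'\ge n^2$, Lemma~\ref{l:norm} then bounds the
subtracted term by $t'\cE_\nu(f)$. From \eqref{e:N} we get
\begin{equation}\label{e:barphi}
\cN(\xi)^2\le4\,\bar\mu(\xi^2/\bar\Phi).
\end{equation}

Typically the balls $B_r(v_i)$ are disjoint and not adjacent, and
$|\bar x|\le n^{-1/4}$. Given the spins outside $B$, the balls then interact
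only through the mean-field factor. So their joint law is within a factor
$1+o(1)$ of a product law, and
\[
\bar\Phi\ge\tfrac12F(\tilde m_{v_1},\dots,\tilde m_{v_k}).
\]
Call $v$ \emph{bad} if $|\tilde m_v(x)-m_v|>1/k$. If at most one of the $v_i$ is
bad, then \eqref{e:dist} gives $\bar\Phi\ge F(a)/C$. Otherwise
\[
\xi^2/\bar\Phi\le C^{|\T|}\sum_{i\ne i'}g_{v_i}^2\,1\{v_{i'}\text{ is bad}\}.
\]
The nodes $v_i,v_{i'}$ are independent given $D^-,x,w$. By conclusion 1 of
Lemma~\ref{l:apriori}, the fraction of bad nodes is typically as small as we
wish. So this case contributes at most $\varepsilon A_j^-+O(1/n)$. We are left
with a constant multiple of
\begin{equation}\label{e:quad}
\E^-\mu\Big(F(a)\Big(\sum_i\partial_ih(a)\,g_{v_i}\Big)^2\Big).
\end{equation}

Consider a diagonal term of \eqref{e:quad}. By \eqref{e:dist}, we may replace
$a_i$ in $F(\partial_ih)^2$ by an independent sample from $\pi$, losing a factor
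$C$. The other coordinates of $a$ are independent samples from the empirical law
of $m$, which is typically close to $\pi$. So the diagonal terms add up to at
most $C(\varrho(\T)+\varepsilon)A_j^-+O(1/n)$.

For $i\ne i'$, approximate $F\,\partial_ih\,\partial_{i'}h$ uniformly on
$[-1,1]^k$ by a polynomial, at a total cost $\varepsilon A_j^-$. After averaging
over $v_1,\dots,v_k$, each monomial contributes at most a constant times
$|\langle m^\alpha,g\rangle\langle m^{\alpha'},g\rangle|$, for some
$\alpha,\alpha'$. With $\hat m$ from conclusion 3 of Lemma~\ref{l:apriori},
\[
|\langle m^\alpha,g\rangle|\le
\big|R_t(\langle\hat m^\alpha,\dot x\rangle S)\big|+\alpha\,|m-\hat m|\,|g| .
\]
The first term has mean square $O(1/n)$. In the second, $|m-\hat m|$ is
typically as small as we wish. So the off-diagonal terms add up to at most
$2\varepsilon A_j^-+O(1/n)$. This proves \eqref{e:linear}.

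\paragraph{Step 4: conclusion.}
For fixed $\T$, conclusion 2 of Lemma~\ref{l:apriori} gives
$C^{|\T|}\E^-|Q|^3\le\varepsilon A_2^-+O(1/n)$. With \eqref{e:crude} and
\eqref{e:linear}, we obtain for $|\T|\le k_0$
\begin{align}
Y_1(\T)&\le C(\varrho(\T)+\varepsilon)A_1^-+C^{|\T|}A_2^-+O(1/n),\label{e:Y1}\\
Y_2(\T)&\le C(\varrho(\T)+\varepsilon)A_2^-+O(1/n).\label{e:Y2}
\end{align}

We now restore the exact centering $m^+=\mu_D(x)$. For $j=1$ this can only lower
the norm, by \eqref{e:center}. For $j=2$ write
\[
(x_o-m_o^+)(x_w-m_w^+)=(x_o-h(a))\dot x_w+(h(a)-m_o^+)(x_w-m_w^+)
+(m_w-m_w^+)(x_o-h(a)).
\]
By \eqref{e:center}, each of the last two terms has squared
$\|\cdot\|_{\nu,t'}$ norm at most
\begin{equation}\label{e:recenter}
\|x_o-h(a)\|_{\nu,t'}^2\,\|\dot x_w\|_{\mu_D,t'}^2 .
\end{equation}
The second factor is at most $4$. By Lemma~\ref{l:norm}, its average over $w$ is
also at most
\[
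C^{|\T|}\,\E_w\|\Phi\dot x_w\|_{\bar\mu,t}^2\le C^{|\T|}\,\E[\,|Q|\mid D^-].
\]
For $|\T|\le k_0$ this is typically as small as we wish. By \eqref{e:crude2},
the mean of \eqref{e:recenter} is then at most
$\varepsilon(A_1^-+A_2^-)+O(1/n)$. For $|\T|>k_0$ we use \eqref{e:crude2} alone,
and choose $k_0$ so that $\E_\T[C^{|\T|};|\T|>k_0]\le\varepsilon$.

There are finitely many shapes with $|\T|\le k_0$, and their probabilities
converge to the Galton--Watson ones. Let $\Lambda_0=\Lambda_0(\ell)\ge1$ be a
uniform bound on $\E_\T C^{|\T|}$. By \eqref{e:change}, \eqref{e:Y1} and
\eqref{e:Y2},
\begin{align*}
A_1(n,s,p,t')&\le C\varrho_\ell A_1^-+\Lambda_0A_2^-
+C\varepsilon(A_1^-+A_2^-)+O(1/n),\\
A_2(n,s,p,t')&\le C\varrho_\ell A_2^-+C\varepsilon(A_1^-+A_2^-)+O(1/n).
\end{align*}
By Lemma~\ref{l:tree}, choose $\ell$ with $C\varrho_\ell\le\frac18$. Take
$\Lambda=8\Lambda_0$, and then $\varepsilon$ with
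$C\varepsilon(1+\Lambda)\le\frac14$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{l:kl}}

\paragraph{The density.}
Under $\QQ$, the triple $(x^{3n},G,O_0)$ has probability
$2^{-n}w_{3n}(x^{3n})P_0(G,O_0)$. Under $\PP$, the pair $(G,O_0)$ has
probability $Z_GP_0(G,O_0)$, and $x^0$ is drawn with probability
$2^{-n}w_0(x^0)/Z_0$. The splitting and the computation of $\hat\sigma,\hat M$
are the same in both.

The marks contribute $\prod_kJ_k(x^k)$ to $d\QQ/d\PP$. By reversibility, the
path of step $k$ contributes $w_{k-1}(x^{k-1})/w_{k-1}(x^k)$. The two indices of
that step contribute $\bar\rho_k/\rho_k(x^k)$. Hence
\[
\frac{d\QQ}{d\PP}=\frac{Z_0}{Z_G}\,\frac{w_{3n}(x^{3n})}{w_0(x^0)}
\prod_k\frac{w_{k-1}(x^{k-1})}{w_k(x^k)}\,\bar\rho_k=\frac W{Z_G}.
\]

\paragraph{The reversed run is in equilibrium.}
Under $\QQ$, each pair $(x^k,D_k)$ is planted. When hints are used and
$k\ge2n$, we include $\hat\sigma$ in $D_k$; it is a randomized function of the
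other data. The claim holds for $k=3n$. Suppose it holds for $k$. By
Lemma~\ref{l:mark}, given $x^k$ and the data other than $E_k$, the new hints
have exactly the law prescribed by the model. So $(x^k,D_{k-1})$ is planted.
Glauber steps for $\mu_{k-1}$ preserve this, so $(x^{k-1},D_{k-1})$ is planted.

\paragraph{The relative entropy.}
We have $W/Z_{3n}=\prod_kU_k$, where $U_k=\bar\rho_kZ_{k-1}/Z_k$. It suffices to
show that $\E_\QQ\log U_k=O(1/n)$, uniformly in $k$.

Define a third law $\tilde\QQ$ as follows. Draw $D_k$ from the model, mark $E_k$
with $\hat K$ if it is to be marked, and draw a stationary path $z^1,\dots,z^T$
for $\mu_{k-1}$. Put $g=\mu_k/\mu_{k-1}$. Sum over the position $j$ of
$x^k\sim\mu_k$ in the path. This shows that the $\QQ$-law of the same variables
has density
\[
\frac1T\sum_jJ_k(z^j)g(z^j)=U_k
\]
relative to $\tilde\QQ$. Therefore
\begin{equation}\label{e:two}
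\E_\QQ\log U_k\le\tilde\E(U_k-1)^2\le
2\tilde\E\mu_{k-1}\big(g^2(J_k-1)^2\big)
+2\tilde\E\Big(\frac1T\sum_jg(z^j)-1\Big)^2 .
\end{equation}

Let $e=|E_k|$. Given the labels and the other data, $e$ is Poisson with bounded
mean. We have $g\le C^{1+e}$ and $|J_k-1|\le C^e\eta$. So the first term of
\eqref{e:two} is at most $\E_\QQ[C^{1+e}\eta(x^k)^2]$. This is $O(1/n)$ by
Lemma~\ref{l:mark}. The term is absent if $E_k$ is not marked.

An eigenvalue $\xi$ of $\mathcal L$ lies in $[0,n]$, and
\[
\frac1{T^2}\sum_{i,j}(1-\xi/n)^{|i-j|}\le\min\Big\{1,\frac{2n}{T\xi}\Big\}
\le\frac3{1+t_n\xi}.
\]
So the second term of \eqref{e:two} is at most
$6\tilde\E\|g-1\|_{\mu_{k-1},t_n}^2$. Let $\mu$ be the posterior for the data
$D_k\setminus E_k$. Its parameters satisfy the assumptions of
Theorem~\ref{t:relax}. By Lemma~\ref{l:norm},
\[
\|g-1\|_{\mu_{k-1},t_n}^2\le C^{1+e}\|\phi\|_{\mu,t_n}^2,\qquad
\phi=(\mu_k-\mu_{k-1})/\mu .
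\]

The mean-field factor of the batch $E_k$ is $\exp(O(\bar x^2+1/n))$. Hence, up
to an error $C^{1+e}(\bar x^2+1/n)$, the function $\phi$ is a multilinear
polynomial in $\dot x_{v_1},\dots,\dot x_{v_{2e}}$. Here $v_1,\dots,v_{2e}$ are
the ends of the edges of $E_k$. The coefficients are at most $C^{1+e}$, whatever
the marks are. Since $\mu(\phi)=0$, \eqref{e:center} lets us drop the constant
term. Thus
\[
\|\phi\|_{\mu,t_n}^2\le C^{1+e}\Big(\mu(\bar x^2)+\frac1n
+\sum_{\emptyset\ne U\subseteq[2e]}
\Big\|\prod_{i\in U}\dot x_{v_i}\Big\|_{\mu,t_n}^2\Big).
\]
Given $D_k\setminus E_k$, the law of $E_k$ has density at most $C^{1+e}$
relative to a Poisson number of edges with independent uniform ends. Also
$A_i\le4^{i-2}A_2$ for $i\ge2$, by \eqref{e:A}. So the second term of
\eqref{e:two} is at most $C(A_1+A_2+1/n)$. By Theorem~\ref{t:relax} this is
$O(1/n)$.\qed

\section{Concluding remarks}\label{s:end}

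For two symmetric communities with known parameters, $0<|\lambda|<1$ and
$d\lambda^2\ne1$, both the posterior and the likelihood are accessible in
polynomial time, at every degree.

The exponent of the running time is not explicit, and our bound on it is not
uniform as $d\lambda^2\to1$. The critical point itself is not covered. The
algorithm anneals in the data, uses weights, and calls a weak recovery
subroutine. It therefore does not show that annealing in the temperature alone
succeeds, or that plain Glauber dynamics mixes.

The proof uses the uniqueness and stability of the BP fixed point along the
whole annealing path. For the unbalanced model of \citet{Liu}, or for more
communities, that path may cross a first-order transition. We make no claim for
those models.

\end{document}
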